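# Nonsmooth Energy Shaping Stabilizes Every Asymptotically Controllable Frictionless Mechanical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A converse theorem is proved for the energy shaping method. An equilibrium of a smooth frictionless mechanical system with bounded inputs can be stabilized by energy shaping and damping injection if and only if it is asymptotically controllable. The shaped energy is even in the momentum, locally Lipschitz and exactly lossless, but it need not be smooth or quadratic in the momentum. The feedback may be discontinuous and is implemented by sampling. No assumption is made on the degree of underactuation or on the linearization. One design works for every positive definite damping gain, and it is defined on the largest domain on which such a design can exist. If the linearization is controllable, the design can be chosen smooth on an open set of full measure that contains the equilibrium.

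## 1. Introduction

Energy shaping stabilizes a mechanical system in two stages. A first feedback makes the system conserve a new energy whose minimum is the desired equilibrium. A second feedback removes this energy through the actuators. We ask for which systems this can be done, and on how large a region.

Three examples show the idea and the difficulties. Consider first $\dot q=p$, $\dot p=q+u$ with the cost $\frac12\int_0^\infty(3q^2+3p^2+u^2)\,dt$. The optimal cost is $W=3q^2+3qp+\frac32p^2$, and the optimal law is $u=-3q-3p$. The part of $W$ that is even in $p$ satisfies
$$\widehat H=3q^2+\tfrac32p^2,\qquad \frac{d\widehat H}{dt}=3p\,(u+3q).$$
Thus $-3q$ shapes the energy and $-3p$ injects damping. Reversing the momentum reverses time, so $2\widehat H$ is the least cost of a round trip from the equilibrium through $(q,p)$.

Next, consider a pendulum with a weak motor, where $q=0$ is the upright position:
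$$\dot q=p,\qquad \dot p=\sin q+\eta u,\qquad |u|\le1,\quad 0<\eta<2/\pi. \tag{1}$$
Suppose that a feedback $|u_s|\le 1$ conserves $\frac12B(q)p^2+\widehat V(q)$, where $B>0$ and $\widehat V$ are Lipschitz. Then $\frac12B'p^2+\widehat V'+B(\sin q+\eta u_s)=0$ almost everywhere. Letting $p\to\infty$ shows that $B$ is constant. Hence $\widehat V(\pi)-\widehat V(0)\le-B(2-\pi\eta)<0$. A global theory must therefore admit energies that are not quadratic in $p$.

Finally, consider a vehicle with a steerable thruster:
$$\ddot z=u_1\,(1,\theta,\dots,\theta^{k-1}),\qquad \ddot\theta=u_2,\qquad z\in\mathbb R^k,\quad k\ge2. \tag{2}$$
It is controllable, but it violates Brockett's condition [18], so no continuous static feedback stabilizes it asymptotically. A theory that covers all controllable systems must admit discontinuous feedback.

Let us recall what is known. Total energy shaping was developed as the method of controlled Lagrangians [2] and as interconnection and damping assignment passivity-based control (IDA-PBC) [3]. For energies quadratic in $p$ with a non-degenerate minimum, Chang [1] settled the linear case and the local problem with one degree of underactuation. His criterion is that the linearization be controllable or have an oscillatory uncontrollable part. Sufficient conditions for two degrees of underactuation are given in [4]. The matching equations are solved under structural hypotheses in [6, 7], and an example with a non-stabilizable linearization is treated in [8]. Numerical optimization within a family of shaped energies is studied in [20].

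For general control systems, asymptotic controllability yields a control Lyapunov function [9], which can be taken semiconcave [11], and a stabilizing sampled feedback [10]. A smooth Lyapunov function in turn gives a port-Hamiltonian closed loop if dissipation is allowed in all directions [12]. These results do not give energy shaping in the mechanical sense, where only the actuators dissipate. They provide a strict inequality, whereas matching is an equation. In fact, a $C^1$ function that is even in $p$ is never a strict control Lyapunov function, because its derivative vanishes at $p=0$ for every input.

This paper shows that, once nonsmooth even energies and discontinuous feedback are admitted, asymptotic controllability is the only condition needed. First, we construct a shaped energy on the set of all states that can be asymptotically reached from the equilibrium and returned to it (Theorem 1). No larger domain is possible. Second, for a controllable linearization we obtain a design that is smooth off a closed null set. Near the equilibrium it has the closed-loop form of [1], with momentum-dependent coefficients (Theorem 2). Third, we obtain global designs for (2) and for a chain of any number of pendulums driven by one arbitrarily weak motor.

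Several ingredients are known. Combining the forward and backward optimal costs goes back to Willems [13] for linear systems, and to Scherpen and van der Schaft [14] for smooth solutions of Hamilton–Jacobi equations. We use a running cost that decays quickly at the equilibrium, as in [9], and standard semiconcavity arguments [16]. The main difficulty is that, without linear controllability, the round-trip cost need not be Lipschitz. We therefore assign a different optimal stopping problem to each energy level and define the energy implicitly. Implicitly defined Lyapunov functions go back to Korobov [15].

## 2. Main Results

We define the form of energy shaping to be used and compare it with the conventional one. We then prove two lemmas, derive the criterion, and apply it to examples.

### 2.1 Notation

Let $Q$ be a connected $n$-dimensional manifold and let $H=\frac12p^TM^{-1}(q)p+V(q)$. We write the system
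$$\dot q=\partial_pH,\qquad \dot p=-\partial_qH+G(q)u,\qquad u\in\mathbb R^m,$$
on $X=T^*Q$ as
$$\dot x=f(x)+g(x)u. \tag{3}$$
All data are smooth, and the equilibrium to be stabilized is denoted by $0$.

Let $\rho(q,p)=(q,-p)$. A function $F$ is *even* if $F\circ\rho=F$ and *odd* if $F\circ\rho=-F$. We have
$$D\rho\, f=-f\circ\rho,\qquad D\rho\, g=-g\circ\rho. \tag{4}$$
Thus, if $x(t)$ is a trajectory with control $u(t)$, then $\rho x(-t)$ is a trajectory with control $u(-t)$.

The proof of Theorem 1 uses no property of (3) other than (4). It remains valid if $X$ is a connected $\rho$-invariant open neighborhood of $0$ and $g$ is multiplied by a smooth positive even function.

Fix a complete $\rho$-invariant Riemannian metric on $X$ that is Euclidean near $0$, and let $|x|$ be the distance from $x$ to $0$. A trajectory is *admissible* if its control is measurable and $|u|\le1$. Other bounds are obtained by scaling $G$.

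The equilibrium is *asymptotically controllable* if, for every neighborhood $O$ of $0$, each state close enough to $0$ starts an admissible trajectory that stays in $O$ and tends to $0$. Define
$$\mathcal N=\{x:\text{some admissible trajectory from }x\text{ tends to }0\},\qquad \Omega=\mathcal N\cap\rho\mathcal N .$$
Under asymptotic controllability both sets are open, by continuous dependence on initial states.

A function $F$ on an open set *has supports* if for each $z$ there is a smooth function $\varphi_z\ge F$ near $z$ with $\varphi_z(z)=F(z)$. We require the size of the neighborhoods and the $C^2$ bounds to be uniform for $z$ in compact sets. Such an $F$ is locally Lipschitz and locally semiconcave. Since $\varphi_z-F$ has a minimum at $z$, we have $dF(z)=d\varphi_z(z)$ wherever $F$ is differentiable. For the same reason, along every Lipschitz curve,
$$\frac{d}{dt}F(z(t))=d\varphi_{z(t)}(z(t))\,\dot z(t)\quad\text{for almost all }t. \tag{5}$$

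### 2.2 A Nonsmooth Form of Energy Shaping

Let $D$ be a $\rho$-invariant open neighborhood of $0$. A **design** on $D$ is a triple $(\widehat H,\widehat y,u_s)$ with the following properties.

* **D1.** The function $\widehat H:D\to[0,\infty)$ is even and locally Lipschitz, vanishes only at $0$, and has compact sublevel sets.
* **D2.** The map $\widehat y:D\to\mathbb R^m$ is odd and locally bounded. The map $u_s:D\to\mathbb R^m$ is even, and $|u_s|<1$.
* **D3.** On $D\setminus\{0\}$ the function $\widehat H$ has supports $\varphi_x$ such that
$$d\varphi_x(x)\,\big(f(x)+g(x)u\big)=\widehat y(x)\cdot\big(u-u_s(x)\big)\qquad\text{for all }u\in\mathbb R^m .$$

By (5), every trajectory in $D$ with bounded control obeys the exact power balance
$$\widehat H(x(t_2))-\widehat H(x(t_1))=\int_{t_1}^{t_2}\widehat y\cdot(u-u_s)\,dt. \tag{6}$$
This includes trajectories that run inside the set where $\widehat H$ is not differentiable. Times at which $x(t)=0$ contribute nothing, since $\widehat H$ is minimal there and $\widehat y(0)=0$.

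The control law is
$$u=u_s-K_{\rm d}\,\widehat y. \tag{7}$$
A *gain* is a symmetric matrix $K_{\rm d}(x,u_s,\widehat y)$ that is continuous for $|u_s|\le1$ and positive definite for $|u_s|<1$. Every constant positive definite matrix is a gain. So is
$$K_{\rm d}=\frac{1-|u_s|}{1+|\widehat y|}\,I, \tag{8}$$
and with this gain the total input (7) satisfies $|u|\le1$.

Following [10], a *sampling solution* is obtained by choosing times $0=t_0<t_1<\cdots\to\infty$ and holding the value of (7) at $x(t_i)$ during $[t_i,t_{i+1})$.

A design is **stabilizing** if for every gain and all $0<\alpha<\beta$ there are $\tau,T>0$ with the following property. Every sampling solution with steps at most $\tau$ and $\widehat H(x(0))\le\beta$ exists for all $t\ge0$, and
$$\widehat H(x(t))\le\widehat H(x(0))+\alpha\quad(t\ge0),\qquad \widehat H(x(t))\le\alpha\quad(t\ge T). \tag{9}$$
By D1, this is asymptotic stability in the sampling sense on all of $D$.

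The balance (6) refers to the input actually applied. A limit of sampling solutions may chatter along a kink of $\widehat H$ and lose energy there.

### 2.3 Comparison with the Conventional Form

Wherever $\widehat H$ is differentiable, D3 says that
$$\widehat y=G^T\partial_p\widehat H,\qquad \{\widehat H,H\}+u_s\cdot G^T\partial_p\widehat H=0. \tag{10}$$
Suppose that $\widehat H=\frac12p^T\widehat M^{-1}(q)p+\widehat V(q)$ is smooth. Then (10) requires $\{\widehat H,H\}$ to vanish where $G^T\widehat M^{-1}p=0$. The terms of degree one in $p$ give the potential matching conditions. The terms of degree three give the reduced kinetic matching conditions of [1], from which the gyroscopic force has been eliminated; see [5].

Thus we keep Chang's matching equation, passive output and damping law. We enlarge the class of functions in which a solution is sought.

### 2.4 Matching Conditions from Optimal Stopping

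We use running costs of the form
$$L(x,u)=\ell(x)+R(x)\big(1-\sqrt{1-|u|^2}\big),\qquad |u|\le1.$$
Here $\ell$ and $R$ are continuous and even, they are smooth and positive off $0$, and
$$\ell\ge|f|+\|g\|\quad\text{outside a compact set}. \tag{11}$$

For a covector $\lambda$ at $x\neq0$, put $a=g(x)^T\lambda$ and $N=\sqrt{R^2+|a|^2}$. The minimum of $\lambda\cdot(f+gu)+L$ over $|u|\le1$ is attained only at $u=-a/N$, and it equals
$$\mathcal H(x,\lambda)=\lambda\cdot f+\ell+R-N.$$

**Lemma 1.** *Suppose that $\mathcal H(x,\lambda)=\mathcal H(\rho x,\bar\lambda)=0$. Let $\bar a,\bar N$ correspond to $(\rho x,\bar\lambda)$, and put*
$$u_s=-\frac{a+\bar a}{N+\bar N}. \tag{12}$$
*Then $|u_s|<1$, and for all $u\in\mathbb R^m$,*
$$(\lambda+\rho^*\bar\lambda)\cdot(f+gu)=(a-\bar a)\cdot(u-u_s), \tag{13}$$
$$\lambda\cdot(f+gu)\le-\ell+a\cdot(u+a/N). \tag{14}$$

*Proof.* Since $|a|<N$ and $|\bar a|<\bar N$, we have $|u_s|<1$. The hypothesis, (4), and the evenness of $\ell$ and $R$ give
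$$\lambda\cdot(f+gu)=a\cdot u+N-\ell-R,\qquad \rho^*\bar\lambda\cdot(f+gu)=-\bar a\cdot u-\bar N+\ell+R.$$
Adding these and using $N-\bar N=(|a|^2-|\bar a|^2)/(N+\bar N)$ gives (13). Inequality (14) follows from $N-|a|^2/N=R^2/N\le R$. ∎

The covectors will come from a family of stopping problems indexed by $s>0$. Assume that $0$ is asymptotically controllable. Let $\Psi:(0,\infty)\times X\to[0,\infty]$ be continuous, smooth where finite, and non-increasing in $s$. Assume that $\Psi(s,0)=0$ and that $\Psi(s,x)=\infty$ for $x$ outside a fixed compact subset of $\mathcal N$. Define
$$W(s,x)=\inf\Big\{\int_0^TL(x(t),u(t))\,dt+\Psi(s,x(T))\Big\}, \tag{15}$$
where the infimum is over $T\ge0$ and admissible trajectories from $x$. This is finite exactly when $x\in\mathcal N$, and it is non-increasing in $s$.

**Lemma 2.** *Suppose that for each $s_0>0$ there is a neighborhood of $0$ on which $W(s,\cdot)=\Psi(s,\cdot)$ for all $s\ge s_0$. Then $W(s,\cdot)$ has compact sublevel sets, and $W$ has supports on $(0,\infty)\times\mathcal N$ that are non-increasing in $s$. If $W(s,x)<\Psi(s,x)$, the support $\varphi$ at $(s,x)$ satisfies $\mathcal H(x,\partial_x\varphi(s,x))=0$.*

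*Proof.* Fix $c>0$ and an interval $s_0\le s\le s_1$, and consider trajectories of total cost at most $c+1$. They end in a fixed compact set. By (11), their length outside another fixed compact set is at most $c+1$. The metric is complete, so they all lie in one compact set.

By hypothesis, stopping at the first visit to a suitable closed ball about $0$ does not increase the cost. Outside this ball, $\ell$ has a positive lower bound on the compact set. We may therefore assume that $T$ is bounded and that, if $T>0$, the trajectory stays a fixed distance from $0$.

The controls are weak-$*$ compact, (3) is affine in $u$, and $L$ is convex in $u$. Hence any sequence of these trajectories has a uniformly convergent subsequence, along which the cost is lower semicontinuous. It follows that the infimum is attained and that $\{W(s,\cdot)\le c\}$ is compact.

Given $(s,x)$ with $W(s,x)\le c$, take such an optimal pair $(u,T)$. Let $\varphi(s',z)$ be the cost of the same pair with parameter $s'$ and initial state $z$. Then $\varphi\ge W$, with equality at $(s,x)$, and $\varphi$ is non-increasing in $s'$.

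The point $(s,x(T))$ lies in a fixed compact subset of the open set where $\Psi$ is smooth. Together with the bounds above, this shows that $\varphi$ is smooth on a neighborhood of uniform size, with uniform $C^2$ bounds. In particular $W$ is upper semicontinuous, so it is bounded on compact subsets of $(0,\infty)\times\mathcal N$. This gives the required uniformity.

If $W(s,x)<\Psi(s,x)$, then $T>0$. The terminal state is free, so Pontryagin's principle holds in normal form with $\lambda(T)=\partial_x\Psi$, and the adjoint equation gives $\lambda(0)=\partial_x\varphi(s,x)$. The problem is autonomous and $T$ is free, so $\mathcal H(x(t),\lambda(t))=0$ on $[0,T]$. ∎

### 2.5 Criterion for Energy Shaping

**Theorem 1.** *System (3) has a stabilizing design on some neighborhood of $0$ if and only if $0$ is asymptotically controllable. In that case it has a stabilizing design on $\Omega$, and the domain of every stabilizing design is contained in $\Omega$.*

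*Proof.* Suppose that a stabilizing design on $D$ is given, and use the gain (8). Given $x\in D$, concatenate sampling solutions that satisfy (9) for a summable sequence $\alpha_j>0$. The result is an admissible trajectory that tends to $0$ and on which $\widehat H\le\widehat H(x)+\sum_j\alpha_j$. Hence $0$ is asymptotically controllable and $D\subset\mathcal N$. Since $D=\rho D$, we get $D\subset\Omega$.

Conversely, suppose that $0$ is asymptotically controllable.

*Step 1: Choice of the costs.* Choose closed balls $B_j=\{|x|\le\delta_j\}$ with $\delta_j\downarrow0$, such that the metric is Euclidean on $B_1$. Choose them so that, for $j\ge2$, each point of $B_j$ starts an admissible trajectory that tends to $0$ inside $\operatorname{int}B_{j-1}$.

By compactness and continuous dependence, there is $T_j\ge1$ such that each point of $B_j$ can be steered into $B_{j+1}$ within time $T_j$ without leaving $B_{j-1}$. Choose $\ell$ as in Section 2.4 with
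$$\ell\le2^{-j}/T_j\quad\text{on }B_{j-1}\qquad(j\ge2).$$
This is possible because these conditions are locally finite off $0$. Put $R=\ell$, so that $L\le2\ell$. By concatenation, every point of $B_j$ can be steered into any neighborhood of $0$ at cost at most $2^{2-j}$.

Let $j(s)$ be the least $j\ge2$ with $2^{2-j}<s$. Choose a smooth positive non-decreasing function $\varepsilon(s)$ with $2\varepsilon(s)\le\delta_{j(s)}$. Then $\varepsilon(s)\to0$ as $s\to0$.

Let $\psi$ be smooth and non-decreasing on $[0,2)$ and zero on $[0,1]$, with $\psi(t)\to\infty$ as $t\to2$. Put $\psi=\infty$ on $[2,\infty)$, and set
$$\Psi(s,x)=\psi\big(|x|/\varepsilon(s)\big).$$
Lemma 2 applies, because $W=\Psi=0$ when $|x|\le\varepsilon(s)$. Moreover,
$$W(s,x)<s\qquad\text{whenever }|x|\le2\varepsilon(s). \tag{16}$$

*Step 2: Implicit definition of the energy.* For $x\in\Omega$ put
$$F(s,x)=\tfrac12\big(W(s,x)+W(s,\rho x)\big)-s.$$
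This function is continuous, is strictly decreasing in $s$, and tends to $-\infty$ as $s\to\infty$.

Let $x\ne0$. For small $s$, every trajectory of finite cost from $x$ crosses the shell $|x|/2\le|z|\le|x|$. There the speed is bounded and $\ell$ has a positive lower bound. So $W(s,x)$ stays away from zero as $s\to0$, and there is a unique $E(x)>0$ with
$$F(E(x),x)=0.$$
Put $E(0)=0$. Then $E$ is even, and for $s>0$,
$$\{E<s\}=\{F(s,\cdot)<0\},\qquad \{E\le s\}=\{F(s,\cdot)\le0\}.$$
The first set is open. The second is a closed subset of the compact set $\{W(s,\cdot)\le2s\}\cap\rho\{W(s,\cdot)\le2s\}\subset\Omega$. Hence $E$ is continuous and has compact sublevel sets.

By (16),
$$|x|=|\rho x|>2\varepsilon(E(x))\qquad(x\neq0). \tag{17}$$
Thus, in the problem with parameter $s=E(x)$, immediate stopping is impossible at both $x$ and $\rho x$.

*Step 3: The matching condition.* For each $x\in\Omega\setminus\{0\}$, let $\phi_x$ be the support of $W$ at $(E(x),x)$ given by Lemma 2, and let $\lambda(x)=\partial_x\phi_x(E(x),x)$. By (17) and Lemma 2, the covectors $\lambda=\lambda(x)$ and $\bar\lambda=\lambda(\rho x)$ satisfy the hypothesis of Lemma 1. Define $u_s(x)$ by (12). This function is even.

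The function
$$\Phi_x(s,z)=\tfrac12\big(\phi_x(s,z)+\phi_{\rho x}(s,\rho z)\big)-s$$
vanishes at $(E(x),x)$ and satisfies $\Phi_x\ge F$ and $\partial_s\Phi_x\le-1$. The equation $\Phi_x(e_x(z),z)=0$ therefore defines a smooth function $e_x$ near $x$. Its domain and $C^2$ bounds are uniform for $x$ in compact subsets of $\Omega\setminus\{0\}$.

Since $F(e_x(z),z)\le0$, we have $E\le e_x$, with equality at $x$. So the $e_x$ are supports of $E$.

Put $\sigma(x)=-1/\partial_s\Phi_x(E(x),x)$. This function is even, takes values in $(0,1]$, and is bounded away from zero on compact subsets of $\Omega\setminus\{0\}$. Implicit differentiation and (13) give
$$de_x(x)\,(f+gu)=\tfrac12\sigma\,(a-\bar a)\cdot(u-u_s). \tag{18}$$

To control the behavior at $0$, we reparametrize $E$. Choose a homeomorphism $\chi$ of $[0,\infty)$ that is smooth with $\chi'>0$ on $(0,\infty)$, and such that $\chi'(E(x))\,|de_x(x)|$ is bounded near $0$. This is possible because $|de_x(x)|$ is bounded on each set $\{s\le E\le1\}$. Put
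$$\widehat H=\chi(E),\qquad \widehat y=\tfrac12\chi'(E)\,\sigma\,(a-\bar a),\qquad \widehat y(0)=u_s(0)=0.$$
The functions $\chi\circ e_x$ are supports of $\widehat H$, and their differentials at $x$ are bounded near $0$. Hence $\widehat H$ is Lipschitz and $\widehat y$ is bounded near $0$. Together with (18), this proves D1–D3.

*Step 4: Damping injection stabilizes.* Fix a gain and let $u$ be the law (7). Since $\chi$ is a homeomorphism, it suffices to prove (9) with $E$ in place of $\widehat H$. Fix $0<\alpha<\beta$ and consider the compact set
$$\Gamma=\{\alpha/4\le E\le\beta+\alpha\}.$$

On $\Gamma$, the vectors $a,\bar a$ are bounded, and $R$, $\sigma$ and $\chi'(E)$ lie between positive constants. Hence $|u_s|$ stays away from $1$, and $K_{\rm d}$ is bounded and uniformly positive definite. Also, (12) equals $-a/N$ when $\bar a=a$, so $u+a/N=O(|a-\bar a|)$.

Put $\kappa=\frac12\min_\Gamma\ell$. By (18), (14) and Young's inequality, there are $c_1,c_2>0$ such that on $\Gamma$,
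$$de_x(x)(f+gu)\le-c_1|a-\bar a|^2,\qquad \lambda\cdot(f+gu)\le-\kappa+c_2|a-\bar a|^2. \tag{19}$$

Let $c_3$ bound $|\partial_s\phi_x|$ on the neighborhoods of the supports, for $x\in\Gamma$. Put $c=c_3+c_2/c_1$ and define
$$U(z)=W(E(z),z)+cE(z)\ge0 .$$
The function $s\mapsto\phi_x(s,z)+cs$ is non-decreasing, and $E\le e_x$. Therefore
$$U(z)\le\phi_x(e_x(z),z)+c\,e_x(z)$$
on a uniform neighborhood of $x\in\Gamma$, with equality at $x$. By (19), the derivative of the right side at $x$ along $f+gu$ is
$$\lambda\cdot(f+gu)+(c+\partial_s\phi_x)\,de_x(x)(f+gu)\le-\kappa .$$

The feedback is bounded on $\{E\le\beta+\alpha\}$. So, for small $\tau$, a step that begins in this set stays in $\Omega$, and $E$ varies by at most $\alpha/8$ during it. If a step of length $\tau_i\le\tau$ goes from $x_i\in\Gamma$ to $x_{i+1}$, Taylor's formula for the supports gives
$$E(x_{i+1})\le E(x_i)+C\tau_i^2,\qquad U(x_{i+1})\le U(x_i)-\kappa\tau_i+C\tau_i^2 ,$$
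with $C$ independent of the step. Put $T=2\max_\Gamma U/\kappa$, and decrease $\tau$ so that $C\tau\le\kappa/2$ and $C\tau T\le\alpha/8$.

Call a maximal sequence of consecutive steps beginning in $\Gamma$ a *run*. By the second inequality, a run lasts at most $T$. By the first, the sampled values of $E$ during a run exceed its initial value by at most $\alpha/8$. A run that starts with $E\le\beta$ must therefore end with $E<\alpha/4$.

After any sample with $E<\alpha/4$, each new run starts with $E\le3\alpha/8$, so $E\le\alpha$ at all later times. This proves (9). ∎

The input bound can be removed as follows. Let $\mathcal N_\infty$ be the set of states from which some trajectory with bounded control, of any size, tends to $0$. Put $\Omega_\infty=\mathcal N_\infty\cap\rho\mathcal N_\infty$.

**Corollary 1.** *Suppose that $0$ is asymptotically controllable for some input bound. Then there is a triple on $\Omega_\infty$ that satisfies D1–D3, with $|u_s|<1$ replaced by local boundedness of $u_s$. For every continuous positive definite $K_{\rm d}(x)$, the law (7) has the property (9).*

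*Proof.* Normalize the bound to $1$. The set $\Omega_\infty$ is open. A trajectory with bounded control that starts at $x\in\Omega_\infty$ and tends to $0$ stays in $\Omega_\infty$, because $\rho x(t)$ can be steered to $\rho x$. In particular $\Omega_\infty$ is connected, and we take $X=\Omega_\infty$.

Exhaust $X$ by compact sets $C_j\subset\operatorname{int}C_{j+1}$. Take for $C_0$ a neighborhood of $0$ whose points start admissible trajectories in $X$ that tend to $0$. By compactness, all points of $C_j$ can be steered into $C_0$ within $X$ with a common input bound $b_j$.

Choose a smooth even function $b\ge1$ on $X$ with $b\ge b_{j+1}$ outside $C_j$ for all $j$. Under the constraint $|u|\le b(x)$, every point of $C_{j+1}$ can reach $C_j$. Hence every point of $X$ can be steered to $0$ asymptotically.

Theorem 1 for the pair $(f,bg)$ now gives a stabilizing design $(\widehat H,\widehat y,u_s)$ on $X$. The required triple is $(\widehat H,\widehat y/b,bu_s)$, and the gain $K_{\rm d}$ corresponds to the gain $K_{\rm d}/b^2$ for $(f,bg)$. ∎

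### 2.6 Case of a Controllable Linearization

In this case the implicit definition is not needed, and the shaped energy is half of the least cost of a round trip.

**Theorem 2.** *Suppose that the linearization of (3) at $0$ is controllable. Let $R=1$. Let $\ell$ be as in Section 2.4 and smooth at $0$, with $\ell(0)=0$ and positive definite Hessian there. Let $W(x)$ be the infimum of $\int_0^\infty L\,dt$ over admissible trajectories from $x$ that tend to $0$. Then*
$$\widehat H(q,p)=\tfrac12\big(W(q,p)+W(q,-p)\big)$$
*is the energy of a stabilizing design on $\Omega$ with the following properties.*

1. *The functions $\widehat H,\widehat y,u_s$ are smooth on an open subset of $\Omega$ that has full measure and contains $0$.*
2. *The minimum of $\widehat H$ at $0$ is non-degenerate, and the closed loop is locally exponentially stable for every gain.*
3. *Near $0$ the closed loop is*
$$\dot q=M^{-1}\widehat M\,\partial_p\widehat H,\qquad \dot p=-\widehat MM^{-1}\partial_q\widehat H-GK_{\rm d}G^T\partial_p\widehat H+C(\widehat M^{-1}p,\widehat M^{-1}p,\cdot\,).$$
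*Here $\widehat M(q,p)=\widehat M^T\succ0$ and $C(q,p)$ are smooth and even, and $C$ is gyroscopic: $C_{ijk}=C_{jik}$ and $C_{ijk}+C_{jki}+C_{kij}=0$.*

*Proof.* The quadratic part of $L$ is positive definite and the linearization is controllable. By Lukes' theorem [17], the equation $\mathcal H(x,dW_0)=0$ has a smooth solution near $0$ with a non-degenerate minimum $W_0(0)=0$. The graph of $dW_0$ is the local stable manifold of the Hamiltonian vector field of $\mathcal H$.

Along admissible trajectories near $0$ we have $\dot W_0+L\ge0$, with equality for the feedback $u=-a/N$. In particular, $0$ is asymptotically controllable.

Let $O=\{W_0<\delta\}$ be a small sublevel neighborhood of $0$. Consider an admissible trajectory from $x\in O$ that tends to $0$. If it stays in $O$, it costs at least $W_0(x)$. Otherwise, its part after the last visit to $\partial O$ costs at least $\delta$. Hence $W=W_0$ on $O$.

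Choose $\varepsilon$ with $\{|x|\le2\varepsilon\}\subset O$. Put $\Psi=W_0+\psi(|x|/\varepsilon)$ on this ball and $\Psi=\infty$ elsewhere. Then $\Psi\ge W$, with equality near $0$, so the value (15) equals $W$ for all $s$.

Apply Lemma 2, and on the ball use $W_0$ itself as the support. The differentials $\lambda(x)$ of the supports then satisfy $\mathcal H(x,\lambda(x))=0$ throughout $\mathcal N$. Steps 3 and 4 of the proof of Theorem 1 apply with $E=\widehat H$, $\sigma=1$ and $\chi(s)=s$. This gives the stabilizing design.

*Proof of 1.* Let $\Lambda_0$ be the graph of $dW_0$ over $O$. It is forward invariant under the flow of $\mathcal H$. An optimal trajectory in Lemma 2, together with its costate, is an integral curve of this flow. It stops where $\Psi-W_0$ attains its minimum value zero, so it ends on $\Lambda_0$.

For $x$ in a relatively compact open subset of $\mathcal N$, the stopping times are bounded by some $T$. Hence $(x,\lambda(x))$ lies in the preimage $\Lambda_T$ of $\Lambda_0$ under the time-$T$ flow, which is an embedded submanifold of dimension $2n$.

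By the theorems of Rademacher and Sard, almost every such $x$ is both a point of differentiability of $W$ and a regular value of the projection $\Lambda_T\to X$. Fix such an $x$. By the uniformity of the supports, every limit of $\lambda(z)$ as $z\to x$ is a supergradient of $W$ at $x$. Thus $\lambda(z)\to dW(x)=\lambda(x)$.

Near $(x,\lambda(x))$, the manifold $\Lambda_T$ is the graph of a smooth one-form, so $\lambda$ is smooth near $x$. Since $dW=\lambda$ almost everywhere, $W$ is smooth there as well. Thus $W$ and $\lambda$ are smooth on an open subset of $\mathcal N$ of full measure, which contains $0$. Its intersection with its image under $\rho$ is the required set.

*Proof of 2.* Non-degeneracy is inherited from $W_0$. Near $0$ we have $u+a/N=O(|\widehat y|)$ and $|a|^2=O(\ell)$, so (14) gives $\dot W\le-\ell/2+c_2|\widehat y|^2$. For large $c$, the derivative of $W+c\widehat H$ is therefore at most $-\ell/2$. Both $W+c\widehat H$ and $\ell$ are comparable to $|x|^2$.

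*Proof of 3.* Put $\widehat M^{-1}=\int_0^1\partial_p^2\widehat H(q,tp)\,dt$. Then $w=\partial_p\widehat H=\widehat M^{-1}p$, and $(q,w)$ are coordinates near $0$. The force
$$P=-\partial_qH+Gu_s+\widehat MM^{-1}\partial_q\widehat H$$
is even in $w$, and (10) says that $P\cdot w=0$. Differentiating this identity in $w$ and integrating along rays gives
$$P_k=J_{jk}w^j,\qquad J_{jk}=\int_0^1t\,\big(\partial_{w^j}P_k-\partial_{w^k}P_j\big)(q,tw)\,dt .$$
The matrix $J$ is skew-symmetric and odd. Hence $J_{jk}=B_{ijk}w^i$, where $B_{ijk}=-B_{ikj}$ is smooth and even. The tensor $C_{ijk}=\frac12(B_{ijk}+B_{jik})$ is gyroscopic by [1, Lemma 2], and $P=C(w,w,\cdot\,)$. ∎

**Corollary 2.** *Suppose that $Q$ is compact, that the linearization at $0$ is controllable, and that the Lie algebra generated by $f$ and the columns of $g$ has rank $2n$ everywhere. Then, for every positive input bound, the design of Theorem 2 is defined on all of $T^*Q$.*

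*Proof.* The flow of $f$ preserves volume and the compact sublevel sets of $H$, so its recurrent points are dense. A bracket-generating affine system on a connected manifold is controllable if its drift has this property and its input set is a neighborhood of zero [19, Chapter 8]. Hence $\Omega=T^*Q$. ∎

### 2.7 Examples

**A chain of pendulums with one motor.** Let $Q=\mathbb T^n$, $M=I$ and $G=\eta\,dq^1$ with $\eta>0$, and let
$$V=\sum_{i=1}^n\cos q^i-\gamma\sum_{i=1}^{n-1}\cos(q^{i+1}-q^i),\qquad\gamma>0.$$
The degree of underactuation is $n-1$, and the case $n=1$ is (1). The Hessian of $V$ at the upright position is tridiagonal with non-zero off-diagonal entries, so the linearization is controllable.

Consider the module of vector fields spanned over $C^\infty$ by the Lie algebra of $f$ and $g$. It is closed under brackets and contains $\partial_{p_1}$. Suppose that it contains $\partial_{p_1},\dots,\partial_{p_i}$. Then it contains $\partial_{q^i}=[\partial_{p_i},f]$.

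For $i<n$, the bracket $[\partial_{q^i},f]$ supplies $\cos(q^{i+1}-q^i)\,\partial_{p_{i+1}}$. A further bracket with $\partial_{q^i}$ supplies $\sin(q^{i+1}-q^i)\,\partial_{p_{i+1}}$, so the module contains $\partial_{p_{i+1}}$. By induction the rank is $2n$ everywhere.

By Corollary 2, energy shaping with the gain (8) swings up and balances the whole chain from every initial state, in the sense of (9). This holds for every $n$ and every torque limit $\eta$.

**The vehicle (2).** Choose distinct small numbers $\theta_1,\dots,\theta_k$. The corresponding thrust directions form a basis of $\mathbb R^k$.

Consider a slow loop from the origin on which $z=0$ and $u_1=0$, while $\theta$ pauses at each $\theta_i$ and then returns to zero. The linearization along this loop is controllable. By the implicit function theorem, every state near the origin can be steered to the origin along a nearby admissible trajectory. The loop can be taken arbitrarily small, so the origin is asymptotically controllable.

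From an arbitrary state, one can hold $\theta$ at each $\theta_i$ in turn and bring the corresponding components of $z$ and $\dot z$ to zero. Hence $\Omega=\mathbb R^{2k+2}$. Theorem 1 gives a global stabilizing design, although both Brockett's condition and the linear criterion of [1] fail.

## 3. Conclusions and Future Work

For frictionless mechanical systems, energy shaping with an even Lipschitz energy and a sampled feedback stabilizes exactly the asymptotically controllable equilibria. Its largest domain is the set of states that lie on an asymptotic round trip from the equilibrium. The degree of underactuation plays no role in either statement.

These results do not decide when a local design can be chosen quadratic in the momentum. They also do not assert convexity in the momentum, except near a linearly controllable equilibrium. It would be useful to approximate the design numerically while retaining (19), and to extend the round-trip construction to walking gaits, where impacts destroy the symmetry (4).
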